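# Stochastic Programs with Independent Uncertainty: Relative-Error Guarantees with an Exponentially Small Worst-Case Weight

Claude

*Autonomous unpublished manuscript*

## Abstract

We study data-driven stochastic programs whose $K$ random parameters are independent, lie in known bounded intervals, and otherwise have unknown laws. We show that one distribution can then replace an ambiguity set: the product of the empirical marginals, with a small mass added at the ends of each interval. With high probability, and simultaneously for all two-stage and multistage convex programs with costs in $[0,B]$, its optimal value bounds the true cost of the resulting policy up to a factor $e^\varepsilon$ and a term $(e^\varepsilon-1)\alpha B$. Up to logarithms in $K$, the sufficient sample size is $K\min\{K,\ln(e/\alpha)\}/\varepsilon^2$. Thus the weight of the worst-case cost decays exponentially in the sample size. The bound is equally accurate relative to the true law with similar endpoint masses added, and some such allowance is unavoidable. For all convex chance constraints at risk level $\alpha$, we obtain relative error $O(\varepsilon)$, in the same sense, from $K^{1+o(1)}\ln(e/\alpha)/\varepsilon^2$ samples. This last bound assumes a resolution condition, which holds for polynomially bounded densities and for polynomially many equally spaced values. For arbitrary marginals our exponent of $K$ is $3/2$. Finally, every method with such simultaneous guarantees needs order $K\min\{K,\ln(e/\alpha)\}/\varepsilon^2$ samples.

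*Key words:* stochastic programming; chance constraints; rare events; sample complexity

# 1 Introduction

A two-stage stochastic linear program has the form

$$\min_{x\in X}\ c^\top x+\mathbb E_{\mathbb P}[Q(x,\xi)],\qquad Q(x,\xi)=\min_y\{q^\top y: Wy+T(\xi)x\le s(\xi)\}.\tag{1}$$

Usually the law $\mathbb P$ of $\xi\in\Omega\subset\mathbb R^K$ is known only through $N$ samples. Jiang and Guan [10] hedge against all laws within $L^1$ distance $d$ of a density estimate. They show that the expectation in (1) then becomes

$$(1-d/2)\,\mathrm{CVaR}_{d/2}[Q(x,\xi)]+(d/2)\sup_{\xi\in\Omega}Q(x,\xi).\tag{2}$$

They also show that a chance constraint at risk level $\alpha$ becomes one at level $\alpha-d/2$, and becomes a fully robust constraint when $d>2\alpha$. Their ambiguity set depends only on the data, so one set serves every program.

The weight $d/2$ is the main limitation. The tolerance that [10] derives from density estimation has order $N^{-2/(4+K)}$. If the worst-case cost far exceeds the mean cost, the last term of (2) dominates, and small risk levels cannot be distinguished from zero. Without structural assumptions, no valid method has a weight below order $1/N$ (Proposition 2). We ask how small the weight can be under a common modeling assumption:

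**(A1)** The components of $\xi$ are independent, and $\Omega=\prod_{k=1}^K[\underline\xi_k,\overline\xi_k]$ is a known nondegenerate box, with $K\ge2$.

One line of earlier work uses independence to obtain additive guarantees. By the coordinate-by-coordinate argument of Cai and Daskalakis [4], $O(K^2/\varepsilon^2)$ samples estimate the probabilities of all convex sets within $\varepsilon$; see Holzman, Moran and Shlimovich [9]. Guo, Huang, Tang and Zhang [7] obtain $\widetilde O(K/\varepsilon^2)$ for strongly monotone problems, building on the deliberately biased product distribution of [8]. Chaouach, Oomen and Boskos [6] treat transport ambiguity sets. To resolve a probability $\alpha$, an additive bound must be used with accuracy $\varepsilon\alpha$.

A second line addresses small risk levels directly. The scenario approach [5] needs no independence, but its sample size grows at least like $1/\alpha$. Nemirovski and Shapiro [13] reach logarithmic dependence by simulating from a majorizing law with concentration properties. Bertsimas, Gupta and Kallus [2] combine tests on independent marginals with exponential moment bounds. These two approaches give safe approximations that carry the slack of the underlying tail inequality.

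Let $\varepsilon\in(0,1]$, $\alpha\in[0,1/2]$ and $\beta\in(0,1/2]$, and put

$$L=\min\{K,\ln(e/\alpha)\},\qquad \Lambda=\ln(K/\beta).$$

Under (A1), our contributions are the following.

- For arbitrary marginals, $O(KL\Lambda\ln^2K/\varepsilon^2)$ samples suffice, with confidence $1-\beta$, to replace (2) by $e^\varepsilon\mathbb E_{\mathbb P_0}Q+(e^\varepsilon-1)\alpha\sup Q$ for all bounded nonnegative convex costs. Here $\mathbb P_0$ is one explicit distribution. The result extends to multistage convex programs and gives an implementable policy. It does not depend on the number of decision variables or on Lipschitz constants.
- We prove the corresponding relative bound for all convex chance constraints. It needs $O(K^{3/2}L^{1/2}\Lambda/\varepsilon^2)$ samples for arbitrary marginals. It needs $K^{1+o(1)}L\Lambda/\varepsilon^2$ samples when the resolution parameter in (A3) below is polynomial in $K$.
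- We show that order $KL/\varepsilon^2$ samples are necessary for any method with these simultaneous guarantees.

In each case, conservatism is measured against the true law with small endpoint masses added. The extreme case $L=K$ follows from an elementary variant of the argument in [4]. The work lies in replacing $K^2$ by $KL$.

Section 2 constructs $\mathbb P_0$ and proves the guarantees. Section 3 gives lower bounds, and Section 4 concludes. The letters $C$ and $c$ denote positive absolute constants that may change between occurrences.

# 2 Stochastic Program with Independent Uncertainty

## 2.1 Reference Distribution Construction

Let $e_k$ be the sum of the unit masses at $\underline\xi_k$ and $\overline\xi_k$. For a product law $\nu$ and $\theta\ge0$, define

$$\nu^{[\theta]}=\bigotimes_{k=1}^K\frac{\nu_k+\theta e_k}{1+2\theta}.$$

Let $\widehat{\mathbb P}$ be the product of the $K$ empirical marginals of $N$ independent samples. Our reference distribution is

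$$\mathbb P_0=\widehat{\mathbb P}^{[\eta]},\qquad \eta=\frac{\varepsilon}{4K}.$$

It is easy to resample from, one component at a time. Our benchmark for conservatism is $\mathbb P^{[2\eta]}$. A draw from this law is a draw from $\mathbb P$ in which some components are moved to endpoints. The probability that $j$ or more are moved is at most $\varepsilon^j/j!$.

Endpoint masses are familiar from the Edmundson–Madansky bound [11]. Here they absorb small errors in distribution functions. A function is *quasi-convex* if its sublevel sets are convex.

**Lemma 1** *Suppose the distribution functions of two laws $\mu,\mu'$ on $[\underline\xi_k,\overline\xi_k]$ differ by at most $\eta$. Then $\int\gamma\,d\mu\le\int\gamma\,d(\mu'+\eta e_k)$ for every quasi-convex $\gamma$ with values in $[0,\infty]$.*

*Proof:* The set $\{\gamma>s\}$ is a disjoint union of an initial and a final interval. Each nonempty one contains an endpoint, and its masses under $\mu$ and $\mu'$ differ by at most $\eta$. Integrate over $s\ge0$. ∎

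The analysis uses an intermediate law. Write the samples as $\xi_k^n=\chi_k(U_k^n)$, where $\chi_k$ is the quantile function of $\mathbb P_k$ and the $U_k^n$ are independent and uniform on $[0,1]$. Fix a power of two $r\le K$. Let $u_k$ be the histogram density of $U_k^1,\dots,U_k^N$ on $r$ equal blocks. Let $\widetilde{\mathbb P}_k$ be the image of $u_k(t)\,dt$ under $\chi_k$, and let $\widetilde{\mathbb P}=\bigotimes_k\widetilde{\mathbb P}_k$. If $r=1$, then $\widetilde{\mathbb P}=\mathbb P$.

For a function $\gamma$ of $\xi_k$ and $\rho\in\{2,4,\dots,r\}$, let $\bar\gamma_1,\dots,\bar\gamma_\rho$ be the averages of $\gamma\circ\chi_k$ over $\rho$ equal blocks. Put

$$R_\rho(\gamma)=\sum_{j=1}^{\rho/2}|\bar\gamma_{2j}-\bar\gamma_{2j-1}|.$$

**Lemma 2** *There is an absolute constant $C_0$ such that, if $\sigma=C_0\sqrt{\Lambda/N}$ satisfies $\sigma\sqrt r\le1/6$, then with probability at least $1-\beta$ the following hold for all $k$:*

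1. *$1/2\le u_k\le3/2$.*
2. *The distribution functions of $\widehat{\mathbb P}_k$ and $\widetilde{\mathbb P}_k$ differ by at most $\sigma/\sqrt r$.*
3. *For every bounded measurable $\gamma$,*

$$\Big|\int\gamma\,d(\widetilde{\mathbb P}_k-\mathbb P_k)\Big|\le\sigma\sum_{\rho=2,4,\dots,r}\frac{R_\rho(\gamma)}{\sqrt{2\rho}}.\tag{3}$$

*Proof:* The proof is in Appendix A. ∎

All later upper bounds are deterministic consequences of this event. If also $\sigma/\sqrt r\le\eta$, Lemma 1 gives, for every nonnegative quasi-convex $\gamma$,

$$\int\gamma\,d\widetilde{\mathbb P}_k\le(1+2\eta)\int\gamma\,d\mathbb P_{0,k},\qquad \int\gamma\,d\mathbb P_{0,k}\le(1+2\eta)\int\gamma\,d\widetilde{\mathbb P}^{[2\eta]}_k.\tag{4}$$

Note that $(1+2\eta)^K\le e^{\varepsilon/2}$.

## 2.2 Expected Cost Analysis

Consider decisions $x_0,\dots,x_K$, where $x_k$ is chosen after observing $\xi_1,\dots,\xi_k$. Some decisions may be absent, so a stage may reveal several components. Let $\Phi(x_0,\xi_1,x_1,\dots,\xi_K,x_K)$ be the total cost, with $+\infty$ representing infeasibility.

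**(A2)** $\Phi$ is lower semicontinuous, its effective domain is bounded, and its finite values lie in $[0,B]$. For each fixed $x_0$, it is jointly convex in its other arguments.

No convexity in $x_0$ is required. In particular, (A2) covers (1) with compact mixed-integer $X$, affine $T$ and $s$, and total cost in $[0,B]$.

For a product law $\nu$, define the dynamic programming recursion by $V_K^\nu=\Phi$ and

$$Q_k^\nu(h,\xi_k)=\min_{x_k}V_k^\nu(h,\xi_k,x_k),\qquad V_{k-1}^\nu(h)=\int Q_k^\nu(h,\cdot)\,d\nu_k,$$

where $h$ is the history. The optimal value is $z(\nu)=\min V_0^\nu$. These functions are lower semicontinuous and, for fixed $x_0$, convex. A *$\nu$-policy* is a measurable choice of minimizers.

Suppose that every $\nu_k$ charges both endpoints and that $z(\nu)<\infty$. Then a $\nu$-policy is feasible for every $\xi\in\Omega$. Indeed, $V_{k-1}^\nu(h)<\infty$ makes the convex function $Q_k^\nu(h,\cdot)$ finite at both endpoints, hence everywhere.

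**Theorem 1** *Assume (A1), and let*

$$N\ge C\,KL\Lambda\ln^2K/\varepsilon^2.\tag{5}$$

*With probability at least $1-\beta$, the following holds for every program satisfying (A2) with $z(\mathbb P_0)<\infty$. Every $\mathbb P_0$-policy is feasible on $\Omega$, and its true expected cost $\bar z$ satisfies*

$$\bar z+\alpha B\ \le\ e^{\varepsilon}\big(z(\mathbb P_0)+\alpha B\big)\ \le\ e^{2\varepsilon}\big(z(\mathbb P^{[2\eta]})+\alpha B\big).\tag{6}$$

For the proof, let $r$ be the largest power of two not exceeding $K/L$. Condition (5) gives $\sigma\le c\varepsilon/(\sqrt{KL}\ln K)$, with $c$ as small as we need. Hence Lemma 2 applies and (4) holds. The next lemma controls how the remaining errors accumulate across components.

**Lemma 3** *Assume (5) and the event of Lemma 2 for this $r$. Let $\lambda,\lambda'$ be $\mathbb P^{[\theta]},\widetilde{\mathbb P}^{[\theta]}$ in either order, with $\theta\in\{0,2\eta\}$. Let $Y_0\ge0$ be constant, and let $Y_k=\gamma_k(\xi_1,\dots,\xi_k)\in[0,1]$ be measurable and quasi-convex in $\xi_k$. Suppose that $\int\gamma_k\,d\lambda'_k\le\zeta Y_{k-1}$ for every $k$ and every history. Then*

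$$\mathbb E_\lambda Y_K+\alpha\le e^{\varepsilon/2}(\zeta^KY_0+\alpha).$$

*Proof:* The proof is in Appendix B. ∎

*Proof of Theorem 1:* Scale so that $B=1$. Follow a $\mathbb P_0$-policy, and let $Y_k$ be the value of $V_k^{\mathbb P_0}$ along the trajectory. Then $Y_0=z(\mathbb P_0)$, $Y_K$ is the realized cost, and $Y_k=Q_k^{\mathbb P_0}(h,\xi_k)$ is convex in $\xi_k$. By the first inequality in (4), Lemma 3 applies with $\lambda=\mathbb P$, $\lambda'=\widetilde{\mathbb P}$ and $\zeta=1+2\eta$. This proves the first inequality in (6).

Next, apply the second inequality in (4) to the cost-to-go functions of $\widetilde{\mathbb P}^{[2\eta]}$. Backward induction gives

$$z(\mathbb P_0)\le e^{\varepsilon/2}z(\widetilde{\mathbb P}^{[2\eta]}).$$

We may assume $z(\mathbb P^{[2\eta]})<\infty$. Follow a $\mathbb P^{[2\eta]}$-policy, and apply Lemma 3 to its cost-to-go with $\lambda=\widetilde{\mathbb P}^{[2\eta]}$, $\lambda'=\mathbb P^{[2\eta]}$ and $\zeta=1$. The expected cost of this policy under $\lambda$ is at least $z(\lambda)$, so

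$$z(\widetilde{\mathbb P}^{[2\eta]})+\alpha\le e^{\varepsilon/2}\big(z(\mathbb P^{[2\eta]})+\alpha\big).$$

The last two displays prove the second inequality in (6). ∎

**Remark 1** *Fixing $x$ gives the counterpart of (2). For every bounded nonnegative convex recourse function,*

$$\mathbb E_{\mathbb P}[Q(x,\xi)]\le e^\varepsilon\,\mathbb E_{\mathbb P_0}[Q(x,\xi)]+(e^\varepsilon-1)\,\alpha\sup_{\xi\in\Omega}Q(x,\xi).$$

*Once $N\ge CK\Lambda\ln^2K/\varepsilon^2$, we may take $\alpha=\exp\{-c\varepsilon^2N/(K\Lambda\ln^2K)\}$.*

**Remark 2** *For a finite cost with no later decisions, the proof uses only that each partial expectation is quasi-convex in its last argument. This also holds if the cost is convex in some components, nondecreasing in others, and nonincreasing in the rest. Remark 1 therefore covers bounded nonnegative mixed-integer recourse costs with constraints $Wy+Tx\le\xi$.*

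## 2.3 Chance Constraint Analysis

Indicators of convex sets are harder, because their partial expectations need not be unimodal. Our sharper bound uses a resolution parameter $M\ge1$.

**(A3)** For each $k$ and an independent copy $\xi_k'$ of $\xi_k$,

$$\Pr\{0<|\xi_k-\xi_k'|<(\overline\xi_k-\underline\xi_k)/M\}\le K^{-3}.$$

Every law satisfies (A3) for some $M$. It holds for laws on $M+1$ equally spaced points that span the interval. If $\xi_k$ has a density bounded by $\bar f/(\overline\xi_k-\underline\xi_k)$, it holds with $M=2\bar fK^3$, without any smoothness.

**Theorem 2** *Assume (A1) and one of the following:*

*(a) $N\ge CK^{3/2}L^{1/2}\Lambda/\varepsilon^2$;*

*(b) (A3) holds and $N\ge e^{C\sqrt{\ln(MK)}}KL\Lambda/\varepsilon^2$.*

*Then, with probability at least $1-\beta$, every convex Borel set $A$ satisfies*

$$\mathbb P(A^c)+\alpha\ \le\ e^\varepsilon\big(\mathbb P_0(A^c)+\alpha\big)\ \le\ e^{2\varepsilon}\big(\mathbb P^{[2\eta]}(A^c)+\alpha\big).\tag{7}$$

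We first record a standard consequence of Bernstein's inequality, in the spirit of Talagrand's level-one inequality [14].

**Lemma 4** *Let $Y$ be a sum of independent centered variables bounded by $1$ in absolute value, with variance at most $v$. For every random variable $F\in[0,1]$ and every $\ell\ge1$,*

$$\mathbb E[F|Y|]\le C(\sqrt{v\ell}+\ell)(\mathbb EF+e^{-\ell}).$$

*Proof:* For $y=C(\sqrt{v\ell}+\ell)$ and $s\ge1$, Bernstein's inequality gives $\Pr\{|Y|>sy\}\le2e^{-s\ell}$. Hence $\mathbb E(|Y|-y)^+\le2ye^{-\ell}$. Now use $F|Y|\le yF+(|Y|-y)^+$. ∎

The main step bounds the oscillation of conditional violation probabilities in proportion to the violation probability itself.

**Proposition 1** *Let $\rho\le K/L$ be a positive even integer, let $n\le K$, and let $z_{k,1}\le\dots\le z_{k,\rho}$ for $k\le n$. Draw $i$ uniformly from $\{1,\dots,\rho\}^n$ and put $z(i)=(z_{k,i_k})_k$. For a convex set $A$, define*

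$$m=\Pr\{z(i)\notin A\},\qquad g_k(l)=\Pr\{z(i)\notin A\mid i_k=l\}.$$

*Call the pair of indices $(2j-1,2j)$ in coordinate $k$ resolved if its gap $z_{k,2j}-z_{k,2j-1}$ is positive and at least $(z_{k,\rho}-z_{k,1})/M$. Then*

$$\sum_{\text{all }(k,j)}|g_k(2j)-g_k(2j-1)|\le C\rho\sqrt{KL}\,(m+\alpha),\tag{8}$$

$$\sum_{\text{resolved }(k,j)}|g_k(2j)-g_k(2j-1)|\le e^{C\sqrt{\ln(MK)}}\sqrt{\rho KL}\,(m+\alpha).\tag{9}$$

*Proof:* The proof is in Appendix C. ∎

*Proof of Theorem 2:* Let $r$ be the largest power of two not exceeding $\sqrt{K/L}$ in case (a), or $K/L$ in case (b). In both cases Lemma 2 applies and $\sigma/\sqrt r\le\eta$. The indicator of $A^c$ is quasi-convex on every coordinate line. Applying (4) to one coordinate at a time gives

$$\widetilde{\mathbb P}(A^c)\le e^{\varepsilon/2}\mathbb P_0(A^c),\qquad \mathbb P_0(A^c)\le e^{\varepsilon/2}\widetilde{\mathbb P}^{[2\eta]}(A^c).\tag{10}$$

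If $r=1$, we are done. Otherwise $L=\ln(e/\alpha)$. For $\theta\in\{0,2\eta\}$ and $t\in[0,1]$, set

$$\lambda_t=\bigotimes_k\big((1-t)\mathbb P_k^{[\theta]}+t\widetilde{\mathbb P}_k^{[\theta]}\big),\qquad m(t)=\lambda_t(A^c).$$

It suffices to prove

$$|m'(t)|\le(\varepsilon/2)(m(t)+\alpha),\tag{11}$$

since then $m(0)+\alpha$ and $m(1)+\alpha$ are within a factor $e^{\varepsilon/2}$, and (10) gives (7).

Let $G_k(y)$ be the $\lambda_t$-probability of $A^c$ when component $k$ is fixed at $y$. By (3),

$$|m'(t)|\le\sigma\sum_\rho(2\rho)^{-1/2}\sum_kR_\rho(G_k).\tag{12}$$

Fix $\rho$. The $k$th marginal of $\lambda_t$ is at least $\mathbb P_k/4$, so we can generate $\lambda_t$ as follows.

1. For every $k$ and each of the $\rho$ blocks, independently draw a uniform point of the block. Apply $\chi_k$ to obtain $z_{k,1}\le\dots\le z_{k,\rho}$.
2. Declare each coordinate free with probability $1/4$, independently. Draw the other coordinates from the normalized remainders of their marginals.
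3. Choose each free coordinate uniformly from its $\rho$ representatives.

Let $\omega$ be the outcome of the first two steps. Given $\omega$, Proposition 1 applies to a section of $A$, with quantities $m_\omega$ and $g_k^\omega$. We have $\mathbb Em_\omega=m(t)$, and the $l$th block average of $G_k$ equals $4\,\mathbb E[\mathbf 1\{k\text{ free}\}g_k^\omega(l)]$. Therefore

$$\sum_kR_\rho(G_k)\le4\,\mathbb E\sum_{k\text{ free}}\sum_j|g_k^\omega(2j)-g_k^\omega(2j-1)|.\tag{13}$$

**Case (a).** By (8), (12) and (13), $|m'(t)|\le C\sigma\sqrt{rKL}\,(m(t)+\alpha)$. Since $\sqrt{rKL}\le K^{3/4}L^{1/4}$, inequality (11) follows.

**Case (b).** Pairs with zero gap contribute nothing to (13), and (9) handles the resolved pairs. Every other pair has a gap in $(0,(\overline\xi_k-\underline\xi_k)/M)$. Let $Z$ count such pairs over all coordinates. It is a sum of independent indicators, and (A3) gives $\mathbb EZ\le K\rho^2K^{-3}\le1$. Each such pair contributes at most $\rho m_\omega$. By Lemma 4 and $\rho\le K/L$,

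$$\rho\,\mathbb E[m_\omega Z]\le C\rho L(m(t)+\alpha)\le C\sqrt{\rho KL}\,(m(t)+\alpha).$$

Summing (12) over at most $\log_2K$ levels gives $|m'(t)|\le\sigma e^{C\sqrt{\ln(MK)}}\sqrt{KL}\,(m(t)+\alpha)$. This implies (11) when the constant in (b) is large enough. ∎

**Remark 3** *Let $A(x)$ be the set of scenarios in which $x$ is feasible, and suppose it is convex and Borel. It may depend on $x$ in any way. For $\varepsilon<1/4$, (7) gives, for all $x$,*

$$\mathbb P^{[2\eta]}(A(x)^c)\le(1-4\varepsilon)\alpha\ \Longrightarrow\ \mathbb P_0(A(x)^c)\le(1-2\varepsilon)\alpha\ \Longrightarrow\ \mathbb P(A(x)^c)\le\alpha.$$

*The middle constraint depends only on the data. It adjusts the risk level by a factor, and it remains valid when $\alpha$ is far below $1/N$.*

# 3 Lower Bounds

The dependence on $K$, $\alpha$ and $\varepsilon$ in Theorem 1 is optimal up to logarithms in $K$. For polynomial $M$, Theorem 2(b) is optimal up to a factor $K^{o(1)}$.

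**Theorem 3** *Let $\Omega=[0,1]^K$, $K\ge C$ and $\varepsilon\le c$. Suppose a method maps $N\ge1$ samples to numbers $b(A)$, one for each polytope $A$. Suppose that, for every product law $\mathbb P$ on $\{0,1\}^K$, with probability at least $1/2$,*

$$\mathbb P(A^c)+\alpha\le b(A)\le e^{2\varepsilon}\big(\mathbb P^{[2\eta]}(A^c)+\alpha\big)\quad\text{for all }A.$$

*Then $N\ge cKL/\varepsilon^2$. The same holds with violation probabilities replaced by the expectations of all linear recourse functions with values in $[0,1]$.*

*Proof:* The proof is in Appendix D. ∎

A standard contamination argument shows why we need both a structural assumption and a modified benchmark.

**Proposition 2** *Let $f\ge0$, let $\nu$ be any law, and put $\mathbb P'=(1-\frac1{2N})\mathbb P+\frac1{2N}\nu$. Suppose a statistic is at least $\mathbb E_{\mathbb P'}f$ with probability at least $1-\beta$ under sampling from $\mathbb P'$. Then it is at least $\mathbb E_\nu f/(2N)$ with probability at least $1-2\beta$ under sampling from $\mathbb P$.*

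*Proof:* We have $\mathbb E_{\mathbb P'}f\ge\mathbb E_\nu f/(2N)$ and $(\mathbb P')^N\ge(1-\frac1{2N})^N\mathbb P^N\ge\frac12\mathbb P^N$. ∎

**Remark 4** *If all laws are allowed, take $\nu$ concentrated at a worst-case scenario. Its weight must then be at least $1/(2N)$. Under (A1), take $\nu$ to be $\mathbb P$ with one component moved to an endpoint. Then $\mathbb P'$ is a product law, so $\mathbb P^{[2\eta]}$ cannot be replaced by $\mathbb P$ in (6) or (7) when $\alpha\ll1/N$. Conversely, we may append unused components in Theorem 1. For fixed $\varepsilon$, $\beta$, $\alpha>0$ and large $N$, this reduces $\eta$ to $O(\ln^3N/N)$.*

# 4 Conclusions

For independent bounded parameters, protection against unseen scenarios can be provided one component at a time. The joint worst case then needs only an exponentially small weight. For convex programs, we determined the trade-off between this weight, the accuracy and the sample size, up to logarithms in the dimension. For general convex chance constraints, our nearly matching bound requires (A3) with a moderate $M$, and we have not shown that this restriction can be removed. The results concern the amount of data. They do not bound the time needed to solve a program under $\mathbb P_0$.

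# Appendix A Proof of Lemma 2

For $\rho=2,4,\dots,r$ and $j\le\rho/2$, let $h_{\rho,j}$ be the Haar function equal to $-\sqrt{\rho/2}$ on block $2j-1$, to $\sqrt{\rho/2}$ on block $2j$, and to zero elsewhere. Then

$$u_k=1+\sum_{\rho,j}c_{k,\rho,j}h_{\rho,j},\qquad c_{k,\rho,j}=\frac1N\sum_nh_{\rho,j}(U_k^n).$$

Each $h_{\rho,j}$ has mean zero, variance one, and absolute value at most $\sqrt r$. There are at most $K^2$ coefficients. Since $\sigma\sqrt r\le1/6$, Bernstein's inequality shows that all of them are at most $\sigma$ in absolute value, with probability at least $1-\beta/2$. This gives (3). It also gives $|u_k-1|\le3\sigma\sqrt r\le1/2$.

Now condition on the block counts, which are then at most $3N/(2r)$. Within a block the points are independent and uniform. The empirical and histogram distribution functions agree at the block boundaries. By [12], the empirical distribution function of $n$ points deviates by more than $s$ with probability at most $2e^{-2ns^2}$. A union bound over the $Kr$ blocks bounds all discrepancies by $C\sqrt{\Lambda/(rN)}$, with probability at least $1-\beta/2$. Applying the monotone map $\chi_k$ does not increase the discrepancy. ∎

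# Appendix B Proof of Lemma 3

If $r=1$, then $\lambda=\lambda'$ and the claim follows by iterated expectation. Otherwise $e^{-L}\le\alpha$.

Fix $k$ and a history, and regard $\gamma=\gamma_k$ as a function of $\xi_k$. The function $\gamma\circ\chi_k$ is first nonincreasing and then nondecreasing. Consider separately the pairs of blocks before the turning point, those after it, and the pair containing it. This gives

$$R_\rho(\gamma)\le3\big(\max_l\bar\gamma_l-\min_l\bar\gamma_l\big).$$

Let $I_\rho^+$ and $I_\rho^-$ be the first blocks attaining the maximum and the minimum. Define

$$w^\circ=3\sigma\sum_\rho\sqrt{\rho/2}\,\big(\mathbf 1_{I_\rho^+}-\mathbf 1_{I_\rho^-}\big).$$

Then $\int_0^1w^\circ=0$, $\|w^\circ\|_\infty\le9\sigma\sqrt r$ and $\|w^\circ\|_2\le3\sigma\log_2r$. By (3),

$$\int\gamma\,d(\lambda_k-\lambda_k')\le\frac1{1+2\theta}\int_0^1(\gamma\circ\chi_k)\,w^\circ\,dt.$$

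Generate $\xi_k\sim\lambda_k$ either from an added endpoint mass or as $\chi_k(t)$. In the second case $t$ has subprobability density $v/(1+2\theta)$, where $v\in\{1,u_k\}$ is at least $1/2$. Put $w_k=0$ in the first case and $w_k=w^\circ(t)/v(t)$ in the second. Conditionally on the past,

$$\mathbb Ew_k=0,\quad |w_k|\le C\sigma\sqrt r,\quad \mathbb Ew_k^2\le C\sigma^2\ln^2K,\quad \mathbb E[(1-w_k)Y_k]\le\zeta Y_{k-1}.$$

Let $q=4L/\varepsilon$. By (5) and $r\le K/L$, we have $q|w_k|\le1/2$. Thus $Z=\prod_k(1-w_k)$ is positive, and iteration gives $\mathbb E[ZY_K]\le\zeta^KY_0$. Moreover, $(1-w_k)^{-q}\le1+qw_k+Cq^2w_k^2$, so (5) gives

$$\mathbb EZ^{-q}\le\exp(Cq^2K\sigma^2\ln^2K)\le e^L.$$

Since $0\le Y_K\le1$, we have $Y_K\le e^{\varepsilon/2}ZY_K+(1-e^{\varepsilon/2}Z)^+$. Also $(1-y)^+\le y^{-q}/q$ for $y>0$. Hence

$$\mathbb EY_K\le e^{\varepsilon/2}\zeta^KY_0+\frac{e^{-2L}e^L}{q}\le e^{\varepsilon/2}\zeta^KY_0+(e^{\varepsilon/2}-1)\alpha.\qquad∎$$

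# Appendix C Proof of Proposition 1

Since $2\le\rho\le K/L$, we have $e^{-L}\le\alpha$. For any function $F$ of $i$ and any coefficients $s_k(l)$,

$$\sum_k\sum_ls_k(l)\,\mathbb E[F\mid i_k=l]=\rho\,\mathbb E\Big[F\sum_ks_k(i_k)\Big].\tag{14}$$

Take $F=\mathbf 1\{z(i)\notin A\}$ and give the two members of each pair opposite signs. Lemma 4 then proves (8).

Put $\Theta=\sqrt{\rho KL}\,(m+\alpha)$. The same argument, with variance at most $2K/\rho$, shows that any collection with at most one pair per coordinate contributes at most $C\Theta$.

To prove (9), we divide the resolved pairs into a few batches. For each batch, we replace the indicator by a truncated convex function that differs from it only on a thin layer.

**Step 1: Groups and batches.** Let $\kappa=\lceil e^{\sqrt{\ln(MK)}}\rceil+11$. A *group of type $(J,\delta)$* in a coordinate consists of three disjoint sets of $J$ pairs, where $J\ge16$ is a power of two. After an increasing affine change of that coordinate, we require that:

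- the *active* pairs lie in $[-1/2,1/2]$ and have gaps in $[\delta,4\delta)$;
- the *left* pairs lie in $[-\kappa,-2]$;
- the *right* pairs lie in $[2,\kappa]$.

In particular, $J\delta\le1$. The *targets* of the group are its active pairs of ranks $J/4+1,\dots,3J/4$.

Fix a coordinate. Divide its resolved pairs into at most $1+\log_2M$ classes, each with gaps in some range $[\delta_0,2\delta_0)$, where $M\delta_0\ge z_{k,\rho}-z_{k,1}$. Put $s_0=\lceil\ln M/\ln\kappa\rceil$ and $B_0=2\kappa\,20^{s_0}$.

Consider any $n_1\ge16B_0$ pairs of one class. Their left points are $\delta_0$-separated and lie in a half-open interval of length $M\delta_0$. Divide the interval into $\kappa$ equal cells. Call a cell heavy if it holds at least a fraction $1/(2\kappa)$ of the current points. Heavy cells hold at least half of the points. If there are at most ten heavy cells, pass to one holding at least a fraction $1/20$, and repeat. This cannot happen $s_0$ times, because the resulting cell would hold at most one point.

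We therefore find eleven heavy cells, each with at least $n_1/B_0\ge16$ points. Their common width $w$ is at least $2\delta_0$. Let $J$ be the largest power of two not exceeding $n_1/B_0$. Take $J$ pairs from each of the first, sixth and eleventh heavy cells. Center the coordinate at the right end of the sixth, and divide by $2w$. This gives a group, with $\delta$ equal to $\delta_0/(2w)$ rounded down to a power of two. Note that $\delta\ge1/(4M)$.

Remove the targets, of which there are at least $n_1/(4B_0)$, and repeat. After $O(B_0\ln K)$ rounds, fewer than $16B_0$ pairs of the class remain.

A *batch* consists of groups of one type, with at most one group per coordinate. There are $O(\ln K\ln(2M))$ types, and $\kappa,B_0\le e^{C\sqrt{\ln(MK)}}$. Hence all groups fit into $e^{C\sqrt{\ln(MK)}}$ batches, and the leftover pairs contribute at most $e^{C\sqrt{\ln(MK)}}\Theta$. It remains to show that the targets of one batch contribute at most $C\kappa^4\Theta\ln K$.

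**Step 2: A margin function.** Fix a batch and use its normalized coordinates. Put

$$p=2J/\rho,\qquad n_0=\sqrt{KpL}\ge L.$$

Let $S(i)$ be the set of coordinates $k$ for which $i_k$ belongs to an active pair.

We may assume that $A$ contains some but not all grid points. Separation from the convex hull of the grid points in $A$ gives finitely many affine functions $\ell_j$ such that a grid point lies in $A$ exactly when all $\ell_j$ are nonpositive there. Scale each $\ell_j$ so that its positive values on the grid are at least $2$.

For a set $S$ of coordinates, let $c_j(S)$ be the largest number in $(0,1]$ such that

$$\sum_{k\in S}\min\{(c_j(S)\,\partial_k\ell_j)^2,1\}\le n_0.$$

Equality holds if $c_j(S)<1$. Removing a coordinate from $S$ cannot decrease $c_j(S)$. Define

$$D(i)=\max\Big\{0,\ \max_jc_j(S(i))\,\ell_j(z(i))\Big\}.$$

Thus $D(i)>0$ exactly when $z(i)\notin A$. Let $a(i)$ be the gradient of a maximizing scaled affine function if $D(i)>0$, and let $a(i)=0$ otherwise. Then

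$$\sum_{k\in S(i)}\min\{a_k(i)^2,1\}\le n_0\mathbf 1\{D(i)>0\},\quad\text{with equality if }D(i)<2.\tag{15}$$

Consider a coordinate $k$ in the batch, and fix all other indices. Define $\varphi:\mathbb R\to[0,\infty)$ by the formula for $D$, with the $k$th coordinate variable and with $k$ kept in $S$. It is convex and piecewise linear. At active indices, $D=\varphi$ and $a_k$ is a subgradient of $\varphi$. At left and right indices, $D\ge\varphi$.

Let $b_k(\tau)$ be the minimum of $1$ and the largest absolute subgradient of $\varphi$ on $\{y\in[-1,1]:\varphi(y)=\tau\}$. Set $b_k(\tau)=0$ if this set is empty. This quantity depends only on the other indices. Sums over $k$ below range over the coordinates in the batch.

**Step 3: A crossing bound.** We claim that, for every $\tau\ge0$,

$$\sum_k\mathbb E\,b_k(\tau)\le C\kappa^4n_0(m+\alpha)/p.\tag{16}$$

This plays the role of Ball's surface area bound [1] and of the discrete influence bound in [3].

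Let $\psi(s)=1-e^{-s}$ and $F=\psi((D-\tau)^+)$, so that $\mathbb EF\le m$. Match the active indices of each group bijectively to its left indices, and also to its right indices. For $k\in S(i)$, let $i^\pm$ be the two vectors obtained by replacing $i_k$ with its matches. Let $y,y^\pm$ be the corresponding values of coordinate $k$. Choose positive weights $w^\pm$ with sum one and $y=w^-y^-+w^+y^+$. Put

$$\Delta_k=w^-F(i^-)+w^+F(i^+)-F(i).$$

Changing variables gives $\mathbb E\sum_{k\in S(i)}\Delta_k=\mathbb E[F\sum_ks_k(i_k)]$. Here $s_k$ equals $-1$ on active indices, the appropriate weight on matched indices, and zero elsewhere. It is centered, with variance at most $2p$. By Lemma 4,

$$\mathbb E\sum_{k\in S(i)}\Delta_k\le Cn_0(m+\alpha).\tag{17}$$

We next prove that, whenever $k\in S(i)$,

$$\Delta_k+2\kappa^2\min\{a_k^2,1\}\ge\frac{b_k(\tau)}{7200\,\kappa^2}.\tag{18}$$

If $|a_k|\ge1$, this follows from $\Delta_k\ge-1$. Suppose $|a_k|<1$, and first let $b_k(\tau)>0$. Choose a point $y^*$ and a subgradient that realize $b_k(\tau)$. Let $b$ have the sign of that subgradient, with $|b|=b_k(\tau)/(120\kappa^2)$. Define

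$$\phi(x)=\max\{0,\ \varphi(y)-\tau+a_k(x-y),\ b(x-y^*)\}.$$

This is a convex minorant of $(\varphi-\tau)^+$ that agrees with it at $y$ and vanishes at $y^*$. Its Lipschitz constant is at most $\max\{|a_k|,|b|\}\le1$, so $\phi(y)\le2$.

Both $0$ and $b$ are subgradients of $\phi$ at $y^*$. Hence $\phi(x)-(b(x-y^*))^+$ is convex, and

$$w^-\phi(y^-)+w^+\phi(y^+)-\phi(y)\ge|b|\,\frac{(\min\{y,y^*\}-y^-)(y^+-\max\{y,y^*\})}{y^+-y^-}\ge\frac{|b|}4.$$

For the last inequality, both factors in the numerator are at least $1$, and the denominator exceeds their sum by at most $2$.

Now $F(i^\pm)\ge\psi(\phi(y^\pm))$, $F(i)=\psi(\phi(y))$ and $|y^\pm-y|\le2\kappa$. Since $|\psi''|\le1$ on $[0,\infty)$, Taylor's formula gives

$$\Delta_k\ge e^{-2}|b|/4-2\kappa^2(a_k^2+b^2)\ge|b|/60-2\kappa^2a_k^2.$$

If $b_k(\tau)=0$, use the same minorant with $b=0$. Convexity and Taylor's formula give $\Delta_k\ge-2\kappa^2a_k^2$. This proves (18).

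Sum (18) over $k\in S(i)$ and take expectations. The event $k\in S(i)$ has probability $p$ and is independent of $b_k(\tau)$. Thus (15) and (17) give (16).

**Step 4: A thin layer.** Put $t=\delta\sqrt J\le1$ and $\mathcal W=\{0<D\le t\}$. We claim that

$$\Pr(\mathcal W)\le C\kappa^4(m+\alpha)/\sqrt J.\tag{19}$$

On a line in direction $k$, list the active points as $y_1\le\dots\le y_{2J}$. They satisfy $y_{l+2}-y_l\ge\delta$. Consider those in $\mathcal W$ whose subgradient $a_k$, denoted $a^{(l)}$, is positive.

Every level in $(\varphi(y_l),\varphi(y_l)+\delta a^{(l)})$ is attained in $[y_l,y_l+\delta]\subset[-1,1]$, with slope at least $a^{(l)}$. Each level belongs to at most two of these intervals. Hence the points with $\varphi(y_l)+\delta a^{(l)}\le t$ satisfy

$$\sum_l\delta a^{(l)}\min\{a^{(l)},1\}\le2\int_0^tb_k(\tau)\,d\tau.$$

At most two of the points considered have $\varphi(y_l)+\delta a^{(l)}>t$. Each of them satisfies $\min\{a^{(l)},1\}\le b_k(t)$. Negative subgradients are symmetric. Thus, over the active points of the line that lie in $\mathcal W$,

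$$\sum\min\{a_k^2,1\}\le\frac4\delta\int_0^tb_k(\tau)\,d\tau+4b_k(t).$$

Divide by $\rho$, average over lines, and sum over $k$. The equality in (15), together with (16), gives

$$n_0\Pr(\mathcal W)\le\frac{4\sqrt J+4}{\rho}\cdot\frac{C\kappa^4n_0(m+\alpha)}p.$$

Since $p\rho=2J$, this proves (19).

**Step 5: The targets.** Let $H=\min\{D/t,1\}$. Then $\mathbb EH\le m$ and $0\le\mathbf 1\{z(i)\notin A\}-H\le\mathbf 1_{\mathcal W}$.

Name the two points of each target $y,y'$ so that $g_k$ is at least as large at $y'$ as at $y$. The sum to be bounded is then a linear functional of the indicator. By (14), (19) and Lemma 4 with $\ell=L+\ln K$, replacing the indicator by $H$ changes it by at most

$$C\rho n_0\ln K\,\big(\Pr(\mathcal W)+\alpha/K\big)\le C\kappa^4\Theta\ln K.$$

Here we used $\rho n_0/\sqrt J=\sqrt{2\rho KL}$.

For the target of rank $j$, choose a third point $y''$. If $y'>y$, take the right point of active pair $j+J/4$. Otherwise take the left point of active pair $j-J/4$. Then $y'=(1-\pi)y+\pi y''$ with $0<\pi\le16/J$. On every line,

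$$H(y')-H(y)=\pi\big(H(y'')-H(y)\big)+\big[H(y')-(1-\pi)H(y)-\pi H(y'')\big].\tag{20}$$

Sum the first terms of (20) over the targets of a coordinate. The resulting coefficients sum to zero, are supported on active indices, and are at most $32/J$ in absolute value. By (14) and Lemma 4, these terms contribute at most $C\rho n_0(m+\alpha)/J\le C\Theta$ in total.

We claim that the bracketed terms on a line sum to at most $4\sqrt J\,b_k(t)$. At active points, $H$ equals $\min\{\varphi/t,1\}$. This function has total variation at most $2$, and the weights $\pi$ sum to at most $8$. So the bracketed terms sum to at most $10$, which proves the claim if $b_k(t)=1$.

Suppose $b_k(t)<1$. On $(-1,1)$, the slope of $\min\{\varphi/t,1\}$ can decrease only at the two ends of $\{\varphi\le t\}$, and by at most $b_k(t)/t$ at each. Adding $b_k(t)|x-x^*|/(2t)$ for each such end $x^*$ makes the function convex there. The added function is $(b_k(t)/t)$-Lipschitz. Each bracket is therefore at most $2|y'-y|\,b_k(t)/t\le8\delta b_k(t)/t$. There are $J/2$ targets and $t=\delta\sqrt J$, so the claim follows.

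By (16), the bracketed terms contribute at most

$$C\sqrt J\,\kappa^4n_0(m+\alpha)/p\le C\kappa^4\Theta.$$

The batch thus contributes at most $C\kappa^4\Theta\ln K$, and Step 1 gives (9). ∎

# Appendix D Proof of Theorem 3

Every set $U\subseteq\{0,1\}^K$ is the set of vertices outside some polytope. Its indicator on the vertices also agrees with the linear recourse function

$$\min\{y:\ y\ge0,\ y\ge1-\|\xi-u\|_1\ \text{ for all }u\in U\},$$

because $\|\xi-u\|_1$ is affine on $[0,1]^K$. Both versions of the theorem therefore provide simultaneous bounds for all $U$.

For $\tau\in\{-1,1\}^K$, let $\mathbb P_\tau$ have independent Bernoulli components with means $1/2+s\tau_k$, where $s=c_0/\sqrt N\le1/4$. Then $\mathbb P_\tau^{[2\eta]}\le(1+8\eta)^K\mathbb P_\tau\le e^{2\varepsilon}\mathbb P_\tau$.

By Hoeffding's inequality and greedy selection, there are at least $e^{K/8}$ sign vectors at mutual Hamming distance at least $K/4$. The Kullback–Leibler divergence between any two of the sample laws is at most $CNKs^2=Cc_0^2K$. By Fano's inequality, any rule identifies $\tau$ with average probability at most $8(Cc_0^2K+\ln2)/K$. This is below $1/2$ for small $c_0$ and large $K$.

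Some output of the method must therefore be correct for two distinct selected vectors $\tau,\tau'$. Consequently,

$$\mathbb P_\tau(U)+\alpha\le e^{4\varepsilon}\big(\mathbb P_{\tau'}(U)+\alpha\big)\quad\text{for all }U.\tag{21}$$

Let $\ell=\max\{1,\lfloor L/8\rfloor\}$, so that $2^{-\ell}\ge\alpha$. Among the coordinates where $\tau$ and $\tau'$ differ, choose $\ell$ disjoint blocks of a common odd size $n\ge K/(12\ell)$. Let $U$ be the event that, in every block, most components take the value favored by $\tau$.

For one block, this has probability $1/2+\vartheta$ under $\mathbb P_\tau$ and $1/2-\vartheta$ under $\mathbb P_{\tau'}$, where

$$\vartheta=n\binom{n-1}{(n-1)/2}\int_0^s(1/4-v^2)^{(n-1)/2}\,dv\ge c\min\{1,s\sqrt n\}.$$

Thus $\mathbb P_\tau(U)\ge2^{-\ell}$ and $\mathbb P_{\tau'}(U)\le2^{-\ell}e^{-2\vartheta\ell}$. Since $2^{-\ell}\ge\alpha$, (21) gives $e^{4\varepsilon}\ge2/(1+e^{-2\vartheta\ell})$. Hence

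$$\varepsilon\ge c\min\{1,\vartheta\ell\}\ge c\min\{1,\sqrt{KL/N}\}.$$

For $\varepsilon$ below an absolute constant, this proves $N\ge cKL/\varepsilon^2$. ∎
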